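# The viability frontier of utility maximization in incomplete markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a semimartingale market where admissible wealth is bounded from below, consider the utility functions that behave like $x^{1/\alpha}$ for large gains and like $-|x|^{1/\beta}$ for large losses, with $\alpha>1>\beta>0$. The supremum of expected utility is finite when $\alpha$ lies above a curve $\sigma(\beta)$ and infinite when it lies below. We determine which curves occur. If prices may jump, all nondecreasing curves do. If prices are continuous, the curves that occur are exactly the nondecreasing ones that satisfy an explicit weakened convexity inequality. In both cases one bounded asset suffices. The proof rests on a maximal inequality for interim debts and on a doubling game that is interrupted at random.

**Keywords:** *Utility Maximization, Asymptotic Elasticity, Incomplete Markets, Gain-Loss Inequalities, Interpolation.*

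**JEL classification:** G11, G12

**AMS classification:** 60G44, 91G10, 46B70

## 1 Introduction

A *market* consists of a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},P)$ satisfying the usual conditions and an $\mathbb R^d$-valued semimartingale $X$ of discounted prices. A predictable $X$-integrable process $H$ is *admissible* when $H\cdot X$ is bounded from below by a constant. The attainable claims and the separating measures are

$$K\triangleq\{(H\cdot X)_T\mid H\text{ admissible}\},\qquad M\triangleq\{Q\ll P\mid E_Q[f]\le0\ \ \forall f\in K\}.$$

For bounded $X$, $M$ is the set of absolutely continuous martingale measures. For locally bounded $X$ the same holds with local martingale measures ([7], Lemma 1). We write $\varphi=dQ/dP$ and $\|f\|_p=(E|f|^p)^{1/p}$ for $p>0$, and we read $\|f\|_{1/0}$ as $\|f\|_\infty$.

Utility functions $u:\mathbb R\to\mathbb R$ will be increasing, strictly concave and differentiable, with $u'(-\infty)=+\infty$, $u'(+\infty)=0$ and $u(+\infty)=+\infty$. We call $u$ *viable* if

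$$\sup\{Eu(x+f)\mid f\in K\}<+\infty\quad\text{for some }x\in\mathbb R.$$

Let $\Phi(y)\triangleq\sup_x\{u(x)-xy\}$ and $M_\Phi\triangleq\{Q\in M\mid E\Phi(\varphi)<+\infty\}$. Suppose that $u$ has reasonable asymptotic elasticity in the sense of Schachermayer [14]:

$$AE_{+\infty}(u)\triangleq\limsup_{x\to+\infty}\frac{xu'(x)}{u(x)}<1,\qquad AE_{-\infty}(u)\triangleq\liminf_{x\to-\infty}\frac{xu'(x)}{u(x)}>1.$$

Frittelli ([7], Theorem 1 and Proposition 4) proved that such a $u$ is viable if and only if $M_\Phi\neq\emptyset$. In that case the primal problem, on an enlarged domain, and the dual problem both have solutions. He reads $M_\Phi$ as the set of pricing measures compatible with the investor's preferences.

Here we fix the market and let the investor vary. *Which investors have a compatible pricing measure? In particular, at what rate can aversion to large losses make up for appetite for large gains?*

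For $\alpha>1$ and $0<\beta<1$, say that $u$ has *type* $(\alpha,\beta)$ if $u(x)/x^{1/\alpha}$ and $-u(-x)/x^{1/\beta}$ stay between two positive constants as $x\to+\infty$. For exact power tails, $\alpha=1/AE_{+\infty}(u)$ and $\beta=1/AE_{-\infty}(u)$. Allowing also $\beta=0$, set

$$\Gamma(\alpha,\beta)\triangleq\sup\left\{\|f^+\|_{1/\alpha}\ \middle|\ f\in K,\ \|f^-\|_{1/\beta}\le1\right\},$$

$$M(\alpha,\beta)\triangleq\left\{Q\in M\ \middle|\ E\big[\varphi^{-1/(\alpha-1)}+\varphi^{1/(1-\beta)}\big]<+\infty\right\}.$$

**Lemma 1** *If $u$ has type $(\alpha,\beta)$, then $M_\Phi=M(\alpha,\beta)$, and*

$$u\text{ is viable}\iff\Gamma(\alpha,\beta)<+\infty\iff M(\alpha,\beta)\ne\emptyset.$$

The function $\Gamma$ is nonincreasing in $\alpha$ and nondecreasing in $\beta$. A nondecreasing curve therefore separates the viable types from the others.

**Definition 1** *The viability frontier of the market is the function $\sigma_X:[0,1)\to[1,+\infty]$ given by*

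$$\sigma_X(\beta)\triangleq\inf\{\alpha>1\mid\Gamma(\alpha,\beta)<+\infty\},\qquad\inf\emptyset=+\infty.$$

**Definition 2** *For a nondecreasing $\sigma:[0,1)\to[1,+\infty]$ let*

$$\delta(\beta)\triangleq\sup_{\beta\le\gamma<1}\frac{\gamma}{\sigma(\gamma)}\in[0,1].$$

*We say that condition $D(\sigma)$ holds if*

$$\frac{\sigma(\beta)-\sigma(\beta_0)}{\beta-\delta(\beta)\beta_0}\le\frac{\sigma(\beta_1)-\sigma(\beta)}{\beta_1-\beta}\tag{1}$$

*whenever $0\le\beta_0<\beta<\beta_1<1$ and $\sigma(\beta_1)<+\infty$.*

With $1$ in place of $\delta(\beta)$, inequality (1) would express convexity. Our main result lists all possible frontiers.

**Theorem 1** *Let $\sigma:[0,1)\to[1,+\infty]$.*

*i) $\sigma$ is the frontier of some market if and only if it is nondecreasing. The market can then be chosen with one bounded asset, whose price moves only at time $T$, and with an equivalent martingale measure.*

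*ii) $\sigma$ is the frontier of some market with continuous prices if and only if it is nondecreasing and $D(\sigma)$ holds. The market can then be chosen with one bounded continuous asset and an equivalent martingale measure, on the filtration of a single Brownian motion, with $P$ equivalent to Wiener measure.*

The theorem concerns the frontier itself. It does not say which types lying exactly on the frontier are viable.

The proof has three ingredients. Theorem 2 is an interpolation theorem for continuous markets and gives the necessity of (1). Lemma 2 assembles a market from a sequence of finite trees. Propositions 1 and 2 supply trees that are very profitable for one prescribed type below $\sigma$, while remaining harmless for the types above $\sigma$ outside a thin strip.

### 1.1 The frontier $\sigma_X$

a) (Other utility functions.) Let $\alpha>1$ and $0<\beta<1$. If $\alpha>\sigma_X(\beta)$, every $u$ with $AE_{+\infty}(u)<1/\alpha$ and $AE_{-\infty}(u)>1/\beta$ is viable. If $\alpha<\sigma_X(\beta)$, no $u$ with

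$$\liminf_{x\to+\infty}\frac{xu'(x)}{u(x)}>\frac1\alpha,\qquad\limsup_{x\to-\infty}\frac{xu'(x)}{u(x)}<\frac1\beta$$

is viable (see Remark 1). The value $\sigma_X(0)$ is the threshold for an investor who must end solvent, because $\Gamma(\alpha,0)<+\infty$ means that $\sup\{E(1+f)^{1/\alpha}\mid f\in K,\ f\ge-1\}$ is finite.

b) (Complete market.) Let $M=\{Q\}$. By Lemma 1, viability splits into a condition on $\alpha$ and a separate condition on $\beta$. Thus $\sigma_X$ takes at most one finite value on $(0,1)$. Any trade-off between the two elasticities is an effect of incompleteness.

c) (Random drift.) Let $X_t=\mu t+W_t$, where $W$ is a Brownian motion and $\mu\sim N(0,v)$ is independent of $W$ and known at time $0$. Take the filtration generated by $\mu$ and $W$, with $\mathcal F=\mathcal F_T$. The densities in $M$ are $\varphi=w(\mu)e^{-\mu W_T-\mu^2T/2}$, where $w\ge0$ and $Ew(\mu)=1$. For $k=1/(\alpha-1)$ and $l=1/(1-\beta)$,

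$$E[\varphi^{-k}+\varphi^l]=E\big[w^{-k}e^{k(k+1)\mu^2T/2}+w^le^{l(l-1)\mu^2T/2}\big].$$

The geometric mean of the two terms, with weights $l/(k+l)$ and $k/(k+l)$, is $e^{kl\mu^2T/2}$ for every $w>0$. Both terms are multiples of this quantity when $w$ is proportional to $e^{(k-l+1)\mu^2T/2}$, and $k-l+1\le kl$. Hence $M(\alpha,\beta)\neq\emptyset$ exactly when $klvT<1$, and

$$\sigma_X(\beta)=1+\frac{vT}{1-\beta},\qquad0<\beta<1.$$

d) (Risk sharing.) Suppose that $\sigma_X$ takes two different finite values on $(0,1)$, as in c). Choose utilities $u_1,u_2$ of types $(\alpha_1,\beta_1)$, $(\alpha_2,\beta_2)$ with

$$\sigma_X(\beta_1)<\alpha_1<\sigma_X(\beta_2)<\alpha_2.$$

Each investor has a compatible pricing measure. They have none in common, since $M_{\Phi_1}\cap M_{\Phi_2}=M(\alpha_1,\beta_2)=\emptyset$.

They can exploit this. Take $f\in K$ with $\|f^-\|_{1/\beta_2}\le1$, and give $f^+-z$ to the first investor and $z-f^-$ to the second. Choose first the constant $z$ and then $\|f^+\|_{1/\alpha_1}$ large. By (2) below, both expected utilities become arbitrarily large.

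### 1.2 The condition $D(\sigma)$

Since $\delta\le1$, every nondecreasing convex function satisfies (1). Convexity is not necessary, and neither is continuity. Consider

$$\sigma(\beta)=2\ \text{ for }\beta<\tfrac12,\qquad\sigma(\beta)=6\beta\ \text{ for }\beta\ge\tfrac12.$$

For $\beta<\frac12$ the left side of (1) vanishes. For $\beta\ge\frac12$ we have $\delta(\beta)=\frac16$, and (1) reduces to $\beta_0\le\sigma(\beta_0)$. So this curve is the frontier of a continuous market.

Taking $\beta_0=0$ in (1) shows that $(\sigma(\beta)-\sigma(0))/\beta$ is nondecreasing where $\sigma$ is finite. For continuous prices this has two consequences, and by Theorem 1 i) both can fail with jumps.

- If some type is viable, then $\sigma_X(0+)=\sigma_X(0)$. Increasing aversion to losses recovers the threshold of the solvent investor.
- If $\sigma_X$ takes the same finite value twice, this value is $\sigma_X(0)$. Once the frontier has left its initial level, it increases strictly as long as it is finite.

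The cases $\beta_0>0$ impose further restrictions. Replace $6\beta$ by $2+2\beta$ in the example above. The ratio $(\sigma(\beta)-\sigma(0))/\beta$ is still nondecreasing. But at $\beta=\frac12$ we now have $\delta(\beta)=\frac14$, and as $\beta_0\uparrow\frac12$ inequality (1) becomes $\frac83\le2$. This frontier requires jumps.

### 1.3 On related literature

Existence theory in incomplete markets deals with one investor at a time and assumes a finiteness condition on the primal or dual problem. See Schachermayer [14], Bellini and Frittelli [1], Frittelli [7], Kramkov and Schachermayer [10], and Biagini and Černý [4]. Kim and Omberg [9] showed that expected utility can be infinite in simple diffusion models. Rásonyi and Rodrigues [11] identified well-posed exponents for behavioural investors with piecewise power utilities. They assume a pricing density with all positive and negative moments, and in that case $\sigma_X\equiv1$.

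The closest results concern gain-loss inequalities for one fixed pair of exponents. The case $\alpha=\beta=1$ is the gain-loss ratio of Bernardo and Ledoit [2], studied in general markets by Biagini and Pınar [5]. The case $\alpha=1$ is linked to lower bounds on martingale densities by Rokhlin and Schachermayer [13] and Rokhlin [12]. Lemma 1 is the analogous duality for $\alpha>1$, and it follows readily from [7]. Countable families of small trees appear in [5], Example 2.10. Bounding a ratio by a norm of conditional ratios, as in Lemma 2, follows [12], Lemma 2.4.

The contribution here is the joint dependence on the two exponents. We know of no earlier version of inequality (1) or of either classification in Theorem 1.

The proof of Theorem 2 uses the Marcinkiewicz interpolation argument, with stopping in place of truncation, as in the martingale methods of Burkholder and Gundy [6]. Wealth need not be a $P$-martingale, so Doob's inequality is unavailable. We derive a substitute from viability itself, and this is the source of the factor $\delta$. The doubling strategy in Proposition 2 is the classical one discussed by Harrison and Kreps [8].

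Finally, item d) above resembles the collective arbitrage of [3], where agents may have access to different assets. In d) the investors share the same assets, information and beliefs.

## 2 Proofs and auxiliary results

### 2.1 On gain-loss inequalities

**Proof of Lemma 1.** For some $A\ge1$ and all $x$,

$$A^{-1}(x^+)^{1/\alpha}-A(x^-)^{1/\beta}-A\ \le\ u(x)\ \le\ A(x^+)^{1/\alpha}-A^{-1}(x^-)^{1/\beta}+A.\tag{2}$$

Each translate of $u$ satisfies the same bounds with another constant. If $\Gamma=\Gamma(\alpha,\beta)$ is infinite, the lower bound shows that $u$ is not viable. If $\Gamma$ is finite, then $\|f^+\|_{1/\alpha}\le\Gamma\|f^-\|_{1/\beta}$ on the cone $K$, and

$$\sup_{f\in K}Eu(f)\le A+\sup_{y\ge0}\big\{A(\Gamma y)^{1/\alpha}-A^{-1}y^{1/\beta}\big\}<+\infty.$$

Take conjugates in (2). Up to additive constants, $\Phi(y)$ lies between two positive multiples of $y^{-1/(\alpha-1)}+y^{1/(1-\beta)}$. Hence $M_\Phi=M(\alpha,\beta)$.

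If $Q\in M(\alpha,\beta)$ and $f\in K$, then $E[\varphi f^+]\le E[\varphi f^-]$. Two applications of Hölder's inequality give

$$\|f^+\|_{1/\alpha}\le\|1/\varphi\|_{1/(\alpha-1)}E[\varphi f^+]\le\|1/\varphi\|_{1/(\alpha-1)}\,\|\varphi\|_{1/(1-\beta)}\,\|f^-\|_{1/\beta}.\tag{3}$$

So $\Gamma$ is finite. Conversely, let $\Gamma$ be finite. Consider a utility function with derivative $(1+x)^{1/\alpha-1}$ for $x\ge0$ and $(1-x)^{1/\beta-1}$ for $x\le0$. It has type $(\alpha,\beta)$, so it is viable. It also has reasonable asymptotic elasticity, and Theorem 1 of [7] yields $M(\alpha,\beta)\ne\emptyset$. ■

**Remark 1** Integrating the elasticity bounds in Section 1.1 a) gives the upper bound of (2) in the first case and the lower bound in the second. Both assertions made there follow from the first paragraph of the proof.

### 2.2 Consequences of the continuity of prices

**Theorem 2** *Let $X$ be continuous. Suppose that $\alpha_i>1$ and $\Gamma(\alpha_i,\beta_i)<+\infty$ for $i=0,1,2$, where*

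$$0\le\beta_0<\beta<\beta_1<1,\qquad\beta\le\beta_2<1.$$

*Put $\omega=\beta_2/\alpha_2$ and define $\theta\in(0,1)$ by $\beta=(1-\theta)\,\omega\beta_0+\theta\beta_1$. Then*

$$\sigma_X(\beta)\le\bar\alpha\triangleq(1-\theta)\alpha_0+\theta\alpha_1.$$

**Proof.** Let $H$ be admissible, $Y=H\cdot X$ and $f=Y_T$, and assume $\|f^-\|_{1/\beta}\le1$. The letter $C$ denotes constants that do not depend on $H$, $\lambda$ or $y$.

For $\lambda>0$ let $\tau=\inf\{t\mid Y_t\le-\lambda\}$, and write

$$f=g+h,\qquad g=Y_{\tau\wedge T},\qquad h=(f+\lambda)1_{\{\tau\le T\}}.$$

Here we use continuity, which gives $Y_\tau=-\lambda$ on $\{\tau\le T\}$. Both $Y^\tau$ and $Y-Y^\tau$ are bounded from below, so $g,h\in K$. Moreover $h^-=(f^--\lambda)^+$. For $i=1,2$ we have $\beta_i\ge\beta$, hence

$$E(h^-)^{1/\beta_i}\le E\big[(f^-)^{1/\beta_i}1_{\{f^->\lambda\}}\big]\le\lambda^{1/\beta_i-1/\beta}.$$

It follows that

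$$\|h^+\|_{1/\alpha_i}\le C\lambda^{1-\beta_i/\beta},\qquad i=1,2.\tag{4}$$

Next we estimate the largest interim debt $Y_*=\sup_tY_t^-$. On $\{Y_*\ge\lambda\}=\{\tau\le T\}$, either $f^->\lambda/2$ or $h\ge\lambda/2$. Markov's inequality and (4) with $i=2$ give

$$P(Y_*\ge\lambda)\le(2/\lambda)^{1/\beta}+C\lambda^{-\omega/\beta}.$$

Since $\omega<1$, we obtain for $\lambda\ge1$, and trivially for $\lambda<1$,

$$P(Y_*\ge\lambda)\le C\lambda^{-\omega/\beta}.\tag{5}$$

Now $g^-\le Y_*\wedge\lambda$. If $\beta_0>0$, then (5) and $\omega\beta_0<\beta$ imply

$$E(g^-)^{1/\beta_0}\le C\int_0^\lambda z^{1/\beta_0-1-\omega/\beta}\,dz\le C\lambda^{1/\beta_0-\omega/\beta}.$$

Thus $\|g^-\|_{1/\beta_0}\le C\lambda^{1-\omega\beta_0/\beta}$. This also holds for $\beta_0=0$, because $g^-\le\lambda$. Put $e_0=1-\omega\beta_0/\beta>0$ and $e_1=1-\beta_1/\beta$. We have shown

$$\|g^+\|_{1/\alpha_0}\le C\lambda^{e_0},\qquad\|h^+\|_{1/\alpha_1}\le C\lambda^{e_1}.$$

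The definition of $\theta$ says that $(1-\theta)e_0+\theta e_1=0$. The numbers $1-\alpha_0/\bar\alpha$ and $1-\alpha_1/\bar\alpha$ satisfy the same linear relation. So for each $y>0$ there is a single $\lambda$ with $\lambda^{e_i}=y^{1-\alpha_i/\bar\alpha}$ for both $i=0$ and $i=1$. With this $\lambda$,

$$P(f>2y)\le P(g>y)+P(h>y)\le C\sum_{i=0,1}(\lambda^{e_i}/y)^{1/\alpha_i}\le Cy^{-1/\bar\alpha}.$$

Therefore $\Gamma(\alpha,\beta)<+\infty$ for every $\alpha>\bar\alpha$. ■

By Lemma 1, Theorem 2 is also an existence theorem for martingale measures with prescribed positive and negative moments.

**Corollary 1** *If $X$ is continuous, then $D(\sigma_X)$ holds.*

**Proof.** Write $\sigma=\sigma_X$, and let $\beta_0<\beta<\beta_1$ with $\sigma(\beta_1)<+\infty$. Take any $\beta_2\ge\beta$ with $\sigma(\beta_2)<+\infty$, and any $\alpha_i>\sigma(\beta_i)$. The conclusion of Theorem 2 rearranges to

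$$\frac{\sigma(\beta)-\alpha_0}{\beta-\omega\beta_0}\le\frac{\alpha_1-\sigma(\beta)}{\beta_1-\beta}.$$

Let $\alpha_i\downarrow\sigma(\beta_i)$, and then let $\beta_2/\sigma(\beta_2)$ approach $\delta(\beta)$. ■

### 2.3 Markets built from finite trees

A *block* is a finite rooted tree with strictly positive transition probabilities. At each non-terminal node $v$ it carries a price increment $\xi_v$, a real function on the children of $v$. Either $\xi_v=0$, and $v$ is called *idle*, or $\xi_v$ takes both signs, and $v$ is called *traded*. The block is *binary* if every traded node has two children.

A *claim* of the block is the sum of $h_v\xi_v$ along the path from the root to a leaf, for real numbers $h_v$. A *pricing law* is a system of strictly positive transition probabilities under which each $\xi_v$ has mean zero. Its density $\varphi$ is a function on the leaves. For a block $B$, $\alpha>1$ and $0\le\beta<1$, set

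$$\Gamma_*(B;\alpha,\beta)\triangleq\sup_{f\neq0}\frac{\|f^+\|_{1/\alpha}}{\|f^-\|_{1/\beta}},\qquad\Gamma^*(B;\alpha,\beta)\triangleq\inf_\varphi\|1/\varphi\|_{1/(\alpha-1)}\|\varphi\|_{1/(1-\beta)},$$

where $f$ runs over claims and $\varphi$ over densities of pricing laws. The number $\Gamma^*$ is finite. The product defining it is unchanged if $\varphi$ is multiplied by a positive constant.

**Lemma 2** *Let $B_n$, $n\ge1$, be blocks, and let $\pi_n>0$ with $\sum_n\pi_n<1$. If all blocks have one period, there is a market of the form described in Theorem 1 i) such that, for all $\alpha>1$ and $0\le\beta<1$,*

$$\sup_n\pi_n^{\alpha-\beta}\,\Gamma_*(B_n;\alpha,\beta)\ \le\ \Gamma(\alpha,\beta)\ \le\ \Big(\sum_n\pi_n\,\Gamma^*(B_n;\alpha,\beta)^{\frac1{\alpha-\beta}}\Big)^{\alpha-\beta}.\tag{6}$$

*If all blocks are binary, the same holds for a market of the form described in Theorem 1 ii).*

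**Proof.** Rescale the increments so that $|\xi_v|\le1$. This changes neither the claims nor the pricing laws. Join the blocks by a new idle root, which leads to $B_n$ with probability $\pi_n$ and to an extra leaf with the remaining probability. Let $\nu$ be the index of the block chosen, with $\nu=0$ for the extra leaf. Let $\ell$ be the leaf reached and $p$ its law.

Any probability weights at the new root, combined with a pricing law in each block, give a law $q'$ on the large tree. We construct a market in which $\ell$ has law $p$, $X$ vanishes on $\{\nu=0\}$, and:

(A) each claim of $B_n$, extended by zero outside $\{\nu=n\}$, belongs to $K$;

(B) for each such $q'$, the variable $q'(\ell)/p(\ell)$ is the density of a martingale measure.

With strictly positive root weights, the measure in (B) is equivalent to $P$.

*One-period blocks.* Let $\Omega$ be the set of leaves. Reveal $\nu$ at time $T/2$ and $\ell$ at time $T$. Put $X_t=0$ for $t<T$, and let $X_T$ be the increment of the chosen block. Both (A) and (B) are immediate.

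*Binary blocks.* Let $W$ be the canonical Brownian motion under Wiener measure $R$, with its augmented filtration, and let $T_j=(1-2^{-j})T$. Fix one law $q$ as above, with strictly positive root weights.

Let $v_0$ be the root. Given $v_j$, use $W_{T_{j+1}}-W_{T_j}$ to draw a child $v_{j+1}$ with the transition probabilities of $q$. Once a leaf is reached, stay there. Every path reaches its leaf $\ell$ in finitely many steps. Define

$$\frac{dP}{dR}=\frac{p(\ell)}{q(\ell)},\qquad X^j_t=E_R[\xi_{v_j}(v_{j+1})\mid\mathcal F_t],\qquad X=\sum_{j\ge0}2^{-j}X^j,$$

with $\xi_v=0$ at leaves. Each $X^j$ is continuous, starts at zero and is bounded by $1$. It moves only on $[T_j,T_{j+1}]$, and only if $v_j$ is traded. Hence $X$ is a bounded continuous $R$-martingale, and so a $P$-semimartingale. Holding $2^jh_{v_j}$ units on $(T_j,T_{j+1}]$, with $h_v=0$ outside $B_n$, gives a bounded wealth process and proves (A).

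Let $Z_t=E_R[q'(\ell)/q(\ell)\mid\mathcal F_t]$. Then $Z_{T_j}$ is the ratio of the probabilities that $q'$ and $q$ give to reaching $v_j$. At a traded node with two children, the mean zero condition determines the transition probabilities. Thus $Z$ is constant on $[T_j,T_{j+1}]$ whenever $v_j$ is traded, and $[Z,X]=0$. Since $X$ is bounded, $ZX$ is an $R$-martingale. This proves (B).

It remains to derive (6). Extending a claim of $B_n$ by zero multiplies $\|f^+\|_{1/\alpha}$ by $\pi_n^\alpha$ and $\|f^-\|_{1/\beta}$ by $\pi_n^\beta$. So (A) gives the lower bound.

For the upper bound let $f\in K$, and let $x_n$ be the $L^{1/\beta}$ norm of $f^-$ under $P_n=P(\cdot\mid\nu=n)$. Put $G_n=\Gamma^*(B_n;\alpha,\beta)$ and $G_0=0$. Apply (B) with all the root weight on $B_n$, and then (3) under $P_n$. The $L^{1/\alpha}(P_n)$ norm of $f^+$ is then at most $G_nx_n$. Also $f=0$ on $\{\nu=0\}$. By Hölder's inequality,

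$$\|f^+\|_{1/\alpha}\le\|G_\nu x_\nu\|_{1/\alpha}\le\|G_\nu\|_{1/(\alpha-\beta)}\|x_\nu\|_{1/\beta}=\|G_\nu\|_{1/(\alpha-\beta)}\|f^-\|_{1/\beta}.\qquad■$$

### 2.4 Two families of blocks

In this section $\sigma:[0,1)\to[1,+\infty]$ is nondecreasing. Fix $b\in[0,1)$, a number $a$ with $1<a<\sigma(b)$, and $\varepsilon>0$, with $\varepsilon<b$ if $b>0$.

**Definition 3** *A family of blocks $(B_L)_{L\ge1}$ excludes $(a,b)$ with tolerance $\varepsilon$ if there are constants $\rho\ge0$ and $C\ge1$ such that*

$$L^{-\rho(a-b)}\,\Gamma_*(B_L;a,b)\to+\infty\quad\text{as }L\to+\infty,\tag{7}$$

$$L^{-\rho(\alpha-\beta)}\,\Gamma^*(B_L;\alpha,\beta)\le2^\alpha C\quad\text{for all }L\ge1,\tag{8}$$

*where (8) is required for all $\alpha>1$ and $\beta\in[0,1)$ that satisfy one of*

$$\text{(I)}\ \ \beta\le b-\varepsilon\ \text{ and }\ \alpha\ge\sigma(\beta),\qquad\qquad\text{(II)}\ \ \alpha\ge\sigma(\beta\vee b).$$

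We will use an elementary bound. Suppose that $\varphi\ge z>0$ on an event of probability at most $w$, and $\varphi\ge e>0$ elsewhere. Then

$$\|1/\varphi\|_{1/(\alpha-1)}\le2^{\alpha-1}\max\{1/e,\ w^{\alpha-1}/z\}.\tag{9}$$

**Proposition 1** *There is a family of one-period blocks that excludes $(a,b)$ with tolerance $\varepsilon$. If $b=0$, the blocks can be taken binary.*

**Proof.** Choose a finite $\bar a$ with $a<\bar a\le\sigma(b)$, and put $\kappa=\bar a/\varepsilon$ and $\rho=0$. Let the increment $\xi$ take the values

$$L^{\bar a},\quad-L^{\kappa b},\quad-1\qquad\text{with probabilities}\qquad\tfrac13L^{-1},\quad\tfrac13L^{-\kappa},\quad p_3,$$

where $p_3\in[\frac13,1]$ is the remaining mass. Then $\|\xi^+\|_{1/a}=3^{-a}L^{\bar a-a}$ and $\|\xi^-\|_{1/b}\le2$, which gives (7).

The following are unnormalized densities of pricing laws:

$$\varphi'=\big(x',\ L^{\bar a-1+\kappa(1-b)},\ 1\big),\qquad x'=1+3p_3L^{1-\bar a}\in[1,4],$$

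$$\varphi''=\big(x''L^{1-\bar a},\ 1,\ 1\big),\qquad x''=L^{\kappa(b-1)}+3p_3\in[1,4].$$

In case (I) we have $\varphi'\ge1$ and $\|\varphi'\|_{1/(1-\beta)}\le4+L^{\bar a-1-\kappa(b-\beta)}\le5$. In case (II) we have $\alpha\ge\bar a$ and $\varphi''\le4$, while (9) gives

$$\|1/\varphi''\|_{1/(\alpha-1)}\le2^{\alpha-1}\max\{1,L^{\bar a-\alpha}\}=2^{\alpha-1}.$$

So (8) holds with $C=5$.

If $b=0$, case (I) is empty, and $\xi$ and $\varphi''$ are both constant on the last two children. Merging these children gives a binary block. ■

Condition $D(\sigma)$ enters the construction only through the next lemma.

**Lemma 3** *Suppose that $D(\sigma)$ holds and $b>0$. There are numbers $c\ge0$, $\rho\in[0,1]$ and $m\ge\rho$, with $c+\rho\ge1$ and $c+mb>a$, such that*

$$c+\rho\beta\le\sigma(\beta)\qquad\text{for }\beta<b,\tag{10}$$

$$c+m\beta\le\sigma(\beta)\ \text{ and }\ m\beta\le\rho\,\sigma(\beta)\qquad\text{for }\beta\ge b\text{ with }\sigma(\beta)<+\infty.\tag{11}$$

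**Proof.** Let $\bar a=\sigma(b)$ if this is finite, and $\bar a=a+1$ otherwise. Put

$$m_1=\inf_{b<\beta<1}\frac{\sigma(\beta)-\bar a}{\beta-b}\in[0,+\infty].$$

If $m_1\ge\bar a/b$, take $c=0$, $\rho=1$ and $m=\bar a/b$. Then (10) reads $\beta\le\sigma(\beta)$. Both parts of (11) read $\bar a+m(\beta-b)\le\sigma(\beta)$, which holds because $m\le m_1$.

Otherwise $\sigma(b)=\bar a$ is finite, and we take

$$m=m_1,\qquad c=\bar a-mb>0,\qquad\rho=m\,\delta(b)\le m.$$

The two parts of (11) follow from the definitions of $m_1$ and $\delta(b)$. The first part gives $m\beta/\sigma(\beta)\le1$ for $\beta\ge b$, so $\rho\le1$. With $y=mb/\bar a\in[0,1]$, the bound $\delta(b)\ge b/\bar a$ gives $c+\rho\ge\bar a(1-y)+y\ge1$. Finally, (1) at the point $b$ gives $\bar a-\sigma(\beta)\le m(b-\delta(b)\beta)$ for $\beta<b$, which is (10). ■

The next block offers a cheap lottery ticket. An investor who loses can try to cancel the resulting debt by doubling, but the game may close with the debt outstanding.

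**Proposition 2** *If $D(\sigma)$ holds and $b>0$, there is a family of binary blocks that excludes $(a,b)$ with tolerance $\varepsilon$.*

**Proof.** Take $c,\rho,m$ from Lemma 3. Put

$$r=b-\varepsilon/2\in(0,b),\qquad\eta=\tfrac12L^{\rho-m},$$

and choose an integer $N\ge1$ with $2^{-N(1-r/b)}\le\eta$. Below, $C$ denotes constants independent of $L$, $\alpha$ and $\beta$.

The root of $B_L$ is traded. With probability $\frac12L^{\rho-1}$ it leads to a leaf called *win*, with increment $2L^c-1$. Otherwise the increment is $-1$, and the first of $N$ rounds begins. Each round has two steps.

- At an idle node the game *closes* with probability $\eta$. This outcome is a leaf.
- If the game stays open, a traded node follows, with two equally likely outcomes. *Exit* is a leaf and has increment $1$. *Continuation* has increment $1-2^r$ and leads to the next round, or to a leaf after round $N$.

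*Proof of (7).* Hold one unit at the root and $2^{r(j-1)}$ units in round $j$. Wealth at the start of round $j$ is $-2^{r(j-1)}$, and an exit brings it to zero. A terminal loss occurs only at a closing or after $N$ continuations. The resulting claim $f$ satisfies

$$E(f^-)^{1/b}\le\eta\sum_{j\ge0}2^{-j(1-r/b)}+2^{-N(1-r/b)}\le C\eta,\qquad\|f^+\|_{1/a}\ge2^{-a}L^{c+(\rho-1)a}.$$

Hence $\|f^-\|_{1/b}\le CL^{(\rho-m)b}$, and

$$L^{-\rho(a-b)}\,\Gamma_*(B_L;a,b)\ge C^{-1}L^{c+mb-a}\to+\infty.$$

*Proof of (8).* Every pricing law gives the win probability $\frac12L^{-c}$. So $\varphi=L^{1-\rho-c}\le1$ there, and the other branch of the root contributes to $\varphi$ a factor in $[1,2]$. At each later traded node, continuation has pricing probability $2^{-r}$. It therefore contributes the factor $2^{1-r}$, while an exit contributes $2^{1-r}(2^r-1)\in[2^r-1,1]$. Only the closing probabilities are free, and we make two choices.

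The density $\varphi'$ keeps every closing probability equal to $\eta$. Let $J$ be the number of continuations. Then $P(J=j)\le2^{-j}$ and $\varphi'\le2\cdot2^{(1-r)J}$. For $\beta\le b-\varepsilon$ we have $r-\beta\ge\varepsilon/2$, so

$$\|\varphi'\|_{1/(1-\beta)}\le2\Big(\sum_{j\ge0}2^{-j(r-\beta)/(1-\beta)}\Big)^{1-\beta}\le\frac{2}{1-2^{-\varepsilon/2}}.\tag{12}$$

The density $\varphi''$ keeps the game open with probability $2^{r-1}(1-\eta)$ in every round. A whole round then contributes the factor $1$ if it ends in a continuation, and $2^r-1$ if it ends in an exit. A closing contributes a factor in $[1,1/\eta]$. Thus $\varphi''\le2/\eta$. Since $E\varphi''=1$, for every $\beta\in[0,1)$,

$$\|\varphi''\|_{1/(1-\beta)}\le(2/\eta)^\beta\le4L^{(m-\rho)\beta}.\tag{13}$$

Outside the win, both densities are at least $2^r-1$. By (9), each of them satisfies

$$\|1/\varphi\|_{1/(\alpha-1)}\le2^\alpha C\max\{1,\ L^{c+(\rho-1)\alpha}\}.\tag{14}$$

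In case (I), (12) and (14) bound the left side of (8) by

$$2^\alpha C\max\{L^{-\rho(\alpha-\beta)},\ L^{c+\rho\beta-\alpha}\}.$$

Both exponents are nonpositive, the second by (10). In case (II), (13) and (14) give the bound

$$2^\alpha C\max\{L^{m\beta-\rho\alpha},\ L^{c+m\beta-\alpha}\}.$$

Both exponents are nonpositive by (11), applied at $\beta\vee b$. ■

### 2.5 Proof of Theorem 1

Every frontier is nondecreasing, and Corollary 1 gives the remaining necessity statement in ii). We prove sufficiency in i) and ii) together. If $\sigma\equiv1$, take $X=0$. Assume from now on that $\sigma\not\equiv1$.

Let $S=\{s_1,s_2,\dots\}$ be a countable dense subset of $[0,1)$ that contains $0$ and all discontinuities of $\sigma$, viewed as a map into $[1,+\infty]$. Consider the pairs $(a,b)$ with $b\in S$, $a$ rational and $1<a<\sigma(b)$. List them in a sequence $(a_n,b_n)$ in which each pair occurs infinitely often. Choose $\varepsilon_n\in(0,1/n]$, smaller than $b_n$ if $b_n>0$, so that

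$$(b_n-\varepsilon_n,\,b_n)\cap\{s_1,\dots,s_n\}=\emptyset.\tag{15}$$

For each $n$ take a family that excludes $(a_n,b_n)$ with tolerance $\varepsilon_n$, and call its constants $\rho_n$ and $C_n$. For i), use the one-period blocks of Proposition 1. For ii), use the binary blocks of Proposition 1 if $b_n=0$ and those of Proposition 2 if $b_n>0$.

By (7) we can choose $L_n$ so large that the corresponding block $B_n$ and the weight

$$\pi_n\triangleq(3C_n)^{-n}L_n^{-\rho_n}$$

satisfy $\pi_n^{a_n-b_n}\,\Gamma_*(B_n;a_n,b_n)\ge n$. Note that $\sum_n\pi_n\le\frac12$. Let $X$ be the market given by Lemma 2. It has the form required by the theorem, and we claim that $\sigma_X=\sigma$.

*The inequality $\sigma_X\ge\sigma$.* Each pair $(a,b)$ occurs infinitely often, so the lower bound in (6) gives $\Gamma(a,b)=+\infty$. Hence $\sigma_X\ge\sigma$ on $S$. Any $\beta\notin S$ is a positive continuity point of $\sigma$, and monotonicity gives

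$$\sigma_X(\beta)\ge\sup\{\sigma(b)\mid b\in S,\ b<\beta\}=\sigma(\beta).$$

*The inequality $\sigma_X\le\sigma$.* Fix $\beta$ with $\sigma(\beta)<+\infty$, and fix $\alpha>\sigma(\beta)$. We check that (8) applies to $B_n$ for all large $n$.

If $\beta\le b_n-\varepsilon_n$, we are in case (I). If $\beta\ge b_n$, we are in case (II). There remain the indices with $b_n-\varepsilon_n<\beta<b_n$. If $\beta\in S$, (15) leaves only finitely many of them. If $\beta\notin S$, then $\sigma$ is continuous at $\beta$. Since $0<b_n-\beta<1/n$, all large indices of this kind have $\sigma(b_n)<\alpha$, which is case (II).

Consequently, for all large $n$,

$$\pi_n\,\Gamma^*(B_n;\alpha,\beta)^{\frac1{\alpha-\beta}}\le(3C_n)^{-n}(2^\alpha C_n)^{\frac1{\alpha-\beta}}\le2^{\frac\alpha{\alpha-\beta}}\,3^{-n}.$$

The finitely many other terms of the series in (6) are finite. Hence $\Gamma(\alpha,\beta)<+\infty$. As $\alpha>\sigma(\beta)$ was arbitrary, $\sigma_X(\beta)\le\sigma(\beta)$. ■
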